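\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\renewcommand{\Pr}{\mathrm{Pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Number of Models Needed for\\ Adaptive Confidence Sets in $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $R>2r$, honest confidence sets that adapt in $L^2$-diameter to the smoothness $s\in[r,R]$ and to the Sobolev norm of a density exist only over proper submodels of a Sobolev ball. The least number of such submodels needed to cover the ball is determined. With $k=\lceil\log_2(R/r)\rceil$, it is exactly $k$ at any one large sample size. If the same submodels must serve all sample sizes up to $N$, it is asymptotic to $(\log\log N/\log\lambda)^{k-1}/(k-1)!$, for an explicit $\lambda$ depending only on $R/r$. For confidence bands the corresponding numbers are of order $\log n$ and $\exp(\Theta(\sqrt{\log N}))$. The proofs rest on an extremal problem for concave functions and on lower bounds valid for arbitrary submodels.
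\end{abstract}

\section{Introduction}

A density of unknown smoothness can be estimated as accurately as if the smoothness were known, but confidence sets can follow the estimator only part of the way. In $L^2$-loss they adapt over a window $[r,2r]$ and no further \cite{JL03,CL06,RV06,BN13}, and in the supremum norm they do not adapt at all \cite{L97}. The usual response is to shrink the parameter space. Full adaptation is restored by separation conditions \cite{HN11,BN13}, by self-similarity \cite{GN10,B12,NS16}, and by the polished tail and excessive bias conditions \cite{SVZ15,Be17}. Each of these selects a submodel and discards the remaining densities.

In this article we discard nothing, and ask how many such submodels it takes to cover the whole parameter space. The logarithm of this number is the number of bits of correct prior information about the density, of any kind whatever, that honest adaptive inference requires.

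The question is easiest to state for one sample size. Let $X_1,\dots,X_n$ be i.i.d.\ with density $f$ on $[0,1]$. Let $\|\cdot\|_s$ be the Sobolev norm of Section \ref{setting}, and $\Sigma(s,B)$ the set of densities with $\|f\|_s\le B$. Throughout we fix
\[
1/2<r<R<\infty,\qquad B_0\ge1,\qquad \alpha,\alpha'>0\ \text{ with }\ 2\alpha+\alpha'<1,
\]
and write $\Sigma=\Sigma(r,B_0)$. The best minimax rate among the Sobolev balls containing $f$ is
\begin{equation}\label{rho}
\rho_n(f)=\inf_{s\in[r,R]}\|f\|_s^{1/(2s+1)}n^{-s/(2s+1)}.
\end{equation}
Given a constant $L$, call a model $\mathcal P\subset\Sigma$ \emph{admissible at $n$} if some confidence set $C_n=C(X_1,\dots,X_n)$, of $L^2$-diameter $|C_n|$, satisfies
\begin{equation}\label{adm}
\Pr_f\{f\in C_n\}\ge1-\alpha,\qquad \Pr_f\{|C_n|>L\rho_n(f)\}\le\alpha'\qquad\text{for all }f\in\mathcal P.
\end{equation}
This is the finite-sample form of Definition 1 of Bull and Nickl \cite{BN13}. In all statements $L$ is any fixed number exceeding a constant $L_0$, which depends only on the parameters above and the wavelet basis. We put
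\[
k=\lceil\log_2(R/r)\rceil.
\]

\begin{theorem}\label{one}
A) For every $n\ge2$, $\Sigma$ is the union of $k$ models admissible at $n$.\newline
B) For all large $n$, it is not the union of fewer. Moreover, there is a prior on $\Sigma$ under which every model admissible at $n$ has probability at most $1/k+o(1)$.
\end{theorem}

The results cited above decide when \emph{one} model suffices, which is when $k=1$. That is also the question in later work on other losses \cite{C13} and other observation schemes \cite{AL26,KR26}. For larger $k$, Bull and Nickl test along a grid $r,2r,4r,\dots$ and remove the densities for which the tests are inconclusive. Part A is a short step from their construction. Part B shows that the length of the grid belongs to the problem itself: no other way of dividing up $\Sigma$, however irregular, uses fewer pieces.

The models in Theorem \ref{one} change with $n$, whereas prior knowledge about $f$ does not. Our main result, Theorem \ref{main}, concerns models that are admissible at every $n\le N$. For $R>2r$ the least number of them covering $\Sigma$ is asymptotic to
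\[
\frac1{(k-1)!}\left(\frac{\log\log N}{\log\lambda}\right)^{k-1},\qquad \lambda=\frac{2(u-1)}{u-2},\qquad u=(R/r)^{1/(k-1)}.
\]
The length of the grid now appears as a degree, and the leading constant is independent of $B_0$, $L$, $\alpha$ and $\alpha'$. We also show that countably many models suffice for all sample sizes at once (Proposition \ref{count}), and that $k$ are needed even for inference that is only pointwise in $f$ (Theorem \ref{point}). Confidence bands need of the order of $\sqrt{\log N}$ bits of prior information (Theorem \ref{band}), against $\log\log\log N$ in $L^2$.

We know of no earlier study of these covering numbers. Covering a class by several procedures, one of which must succeed, has an analogue in the theory of teams in inductive inference \cite{S82}. The known tools that we use are risk estimation by $U$-statistics \cite{RV06,BN13}, Ingster's mixtures \cite{I86}, the lacunary series in the proof of \cite[Theorem 4]{BN13}, and the Gallai--Roy colouring of a directed graph by longest paths \cite{R67}.

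Section \ref{setting} fixes notation, Section \ref{results} states the remaining results, and Section \ref{proofs} contains all proofs.

\section{The Setting}\label{setting}

\subsection{Wavelets and Sobolev Norms}

We use a Cohen--Daubechies--Vial basis \cite{CDV93} of $L^2([0,1])$ of regularity greater than $R$. It consists of a basis of a space $V_{J_0}$, $J_0\ge1$, which contains the constants, and of wavelets $\psi_{l\nu}$, $l\ge J_0$, $1\le\nu\le2^l$. Each $\psi_{l\nu}$ is bounded by $C2^{l/2}$ and supported in an interval of length at most $C2^{-l}$, and an interval of length $2^{-l}$ meets a bounded number of these supports. Let $\Pi_J$ be the projection onto the $2^J$-dimensional space $V_J$ spanned by $V_{J_0}$ and the levels $l<J$. Define
\[
e_l(f)=\sum_\nu\langle f,\psi_{l\nu}\rangle^2,\qquad \|f\|_s=\max\Big(\|\Pi_{J_0}f\|_2,\ \sup_{l\ge J_0}2^{ls}\sqrt{e_l(f)}\Big),
\]
and $W^s=\{f:\|f\|_s<\infty\}$. These are $B^s_{2\infty}$-norms, equivalent to those of \cite{BN13} uniformly in $s\in[r,R]$. Every density has $\|f\|_s\ge1$, so $\rho_n(f)\ge n^{-1/2}$. As $r>1/2$, the densities in $\Sigma$ are bounded by a constant $U$.

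\subsection{Adaptive Estimation}

By \cite[Theorem 2]{BN13} there is an estimator $\hat f_n$ such that
\begin{equation}\label{risk}
E_f\|\hat f_n-f\|_2^2\le C\rho_n(f)^2\qquad\text{for all }f\in\Sigma\text{ and all }n.
\end{equation}
So (\ref{adm}) asks a confidence set to report the accuracy that this estimator is known to have.

Confidence sets are taken to be random closed sets. The letters $c,C$ denote positive constants that do not depend on $f$, $n$ or $N$. Sample sizes below any fixed bound can be ignored in upper bounds, since for them $C_n=\Sigma$ satisfies (\ref{adm}) once $L_0$ is large.

\section{Covering Sobolev Balls by Admissible Models}\label{results}

\subsection{The Case of a Finite Horizon}

\begin{definition}
A model is \emph{admissible up to $N$} if it is admissible at every $n$ with $2\le n\le N$. The least number of such models whose union is $\Sigma$ is denoted by $\chi(N)$.
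\end{definition}

The models are arbitrary subsets of $\Sigma$, and each has its own confidence sets, which may depend on $N$. If $R\le2r$ then $\chi(N)=1$ by Theorem \ref{one}. For $z>2$ let
\[
\lambda(z)=\frac{2(z-1)}{z-2}.
\]

\begin{theorem}\label{main}
Let $R>2r$ and $u=(R/r)^{1/(k-1)}$, so that $u>2$.\newline
A) As $N\to\infty$,
\[
\chi(N)\sim\frac1{(k-1)!}\left(\frac{\log\log N}{\log\lambda(u)}\right)^{k-1}.
\]
B) There are finitely supported priors on $\Sigma$ under which every model admissible up to $N$ has probability at most $(1+o(1))/\chi(N)$.
\end{theorem}

For example, $\chi(N)\sim\log\log N/\log3$ when $R=4r$. When $R=8r$ the growth is quadratic in $\log\log N$, and $\lambda(u)=3+\sqrt2$.

The form of the answer has a simple explanation. If $\rho_n(f)$ is written as $n^{-\sigma/(2\sigma+1)}$, up to a constant, then the effective smoothness $\sigma$ increases with $n$. It can therefore double only about $k-1$ times, and one has to be told when it does so, each time to within a constant factor in $\log n$. This gives the order of $\chi(N)$. To reach the constant we use confidence sets that combine the prior information with a preliminary look at the data.

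The densities excluded by particular conditions are known to be negligible under natural priors \cite{HN11,SVZ15}. Part B gives the position under the least favourable prior, for all conditions at once. It is sharp, since under any finitely supported prior some member of a minimal cover has probability at least $1/\chi(N)$.

The proofs show that the lower bounds in Theorems \ref{one} and \ref{main} persist if $L$ is replaced by a sequence $L_n=n^{o(1)}$, or $\alpha$ by $\alpha+o(1)$. Logarithmic undersmoothing therefore does not help. The growth of $\chi(N)$ comes from adaptation to the norm. Suppose that the infimum in (\ref{rho}) is restricted to those $s$ with $\|f\|_s\le B_0$, the range treated in the proof of \cite[Theorem 5]{BN13}. Then by Lemma \ref{ball} below the $k$ models $\Sigma(2^{i-1}r,B_0)\setminus\Sigma(2^ir,B_0)$, $i<k$, and $\Sigma(2^{k-1}r,B_0)$ serve for all $n$.

\subsection{The Case of an Infinite Horizon}

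When $R>2r$, Theorem \ref{main} rules out a finite cover by models admissible at all sample sizes. The next possibility does occur.

\begin{proposition}\label{count}
$\Sigma$ is a countable union of models, each admissible at every $n\ge2$.
\end{proposition}

In contrast, the polished tail classes omit densities with lacunary series, even when united over all values of their constants. The models in Proposition \ref{count} are explicit, and for a finite horizon they merge into $O((\log\log N)^{k-1})$ classes.

The number becomes finite again if uniformity is given up. Call $\mathcal P$ \emph{pointwise admissible} if there are confidence sets $C_n$ such that, for every $f\in\mathcal P$,\newline
i) $\liminf_n\Pr_f\{f\in C_n\}\ge1-\alpha$, and\newline
ii) $|C_n|=O_{\Pr_f}(n^{-s/(2s+1)})$ for every $s\in[r,R]$ such that $f\in W^s$.

\begin{theorem}\label{point}
The least number of pointwise admissible models covering $\Sigma$ is $k$.
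\end{theorem}

The proof of \cite[Theorem 4]{BN13} gives the lower bound $2$ when $R>2r$.

\subsection{Confidence Bands}

For bands, measure diameters in $\|\cdot\|_\infty$, replace $n$ in (\ref{rho}) by $\tilde n=n/\log n$, and define $\Sigma$ and $\rho_n$ with the H\"older norms
\[
\|f\|_{s,\infty}=\max\Big(\|\Pi_{J_0}f\|_\infty,\ \sup_{l,\nu}2^{l(s+1/2)}|\langle f,\psi_{l\nu}\rangle|\Big).
\]
Let $\chi^\infty_n$ and $\chi^\infty(N)$ be the least numbers of models covering $\Sigma$ that are admissible at $n$ and up to $N$, respectively.

\begin{theorem}\label{band}
For every $R>r$ we have $\chi_n^\infty\asymp\log n$ and $\log\chi^\infty(N)\asymp\sqrt{\log N}$.
\end{theorem}

The constants here may depend on $L$, and we do not determine them.

\section{Proofs}\label{proofs}

We write $t=\log_2n$ throughout.

\subsection{Risk Estimation and Concave Envelopes}

Let $\phi_1,\dots,\phi_d$ be elements of the basis and let $g\in L^2$ be fixed. From $m\ge2$ observations form
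\[
T=\frac1{m(m-1)}\sum_{i\ne j}\sum_{b=1}^d\big(\phi_b(X_i)-\langle g,\phi_b\rangle\big)\big(\phi_b(X_j)-\langle g,\phi_b\rangle\big).
\]
Hoeffding's decomposition and orthonormality give, as in the proof of \cite[Theorem 3]{BN13},
\begin{equation}\label{ustat}
E_fT=\Delta:=\sum_{b=1}^d\langle f-g,\phi_b\rangle^2,\qquad \mathrm{Var}_f\,T\le\frac{4U\Delta}m+\frac{2U^2d}{m(m-1)}.
\end{equation}
The next lemma is the construction of \cite{RV06,BN13} with a free cut-off level.

\begin{lemma}\label{ball}
For $n\ge8$ and $J\ge J_0$ there is a ball $C_n(J)$, based on the first half of the sample, such that for all $f\in\Sigma$
\[
E_f|C_n(J)|^2\le C\big(\rho_n(f)^2+2^{J/2}/n\big).
\]
It covers $f$ with probability at least $1-\alpha/2$ whenever $\|f-\Pi_Jf\|_2^2\le2B_0^22^{J/2}/n$.
\end{lemma}

\begin{proof}
Compute the estimator $\hat f$ of (\ref{risk}) from the first $\lfloor n/4\rfloor$ observations. Compute $T$ from the next $\lfloor n/4\rfloor$, with $g=\hat f$ and the basis of $V_J$. By (\ref{ustat}) and Chebyshev's inequality, with conditional probability at least $1-\alpha/2$,
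\[
\Delta-T\le C\big(\sqrt{\Delta/n}+2^{J/2}/n\big)\le\Delta/2+C_12^{J/2}/n.
\]
Since $\|f-\Pi_J\hat f\|_2^2=\Delta+\|f-\Pi_Jf\|_2^2$, the ball with centre $\Pi_J\hat f$ and squared radius $2T_++2(C_1+B_0^2)2^{J/2}/n$ has the stated coverage. By (\ref{ustat}) the conditional mean of $T_+$ is at most $2\Delta+C2^{J/2}/n$, and $E_f\Delta\le C\rho_n(f)^2$ by (\ref{risk}).
\end{proof}

We now describe the levels $J$ that suit a given $f\in\Sigma$. Put
\[
z_l(f)=\log_2\frac{B_0^2}{e_l(f)}\in[2rl,\infty],\qquad b_s=\max\Big(0,\sup_l\,(2sl-z_l(f))\Big).
\]
Then $b_r=0$, $2^{b_s}\le\|f\|_s^2$, and $b_s$ is lower semicontinuous in $s$. The \emph{envelope} of $f$ is
\[
H_f(a)=\min_{s\in[r,R]}\frac{a+b_s}{2s},\qquad a\ge0.
\]
It vanishes at $0$, and has the following characterisation.
\begin{itemize}
\item[(E)] $H_f$ is the least nonnegative concave function $H$ on $[0,\infty)$, with slopes between $1/(2R)$ and $1/(2r)$, such that $H(z_l(f))\ge l$ whenever $z_l(f)<\infty$.
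\end{itemize}
Indeed $H_f$ is such a function, and a supporting line $(a+b)/(2s)$ of any such function has $b\ge b_s$.

Let $a_f(t)\le a_f^*(t)$ be the solutions of $a+H_f(a)=t$ and $a+H_f(a)/2=t$, and put
\[
\underline j_f(t)=H_f(a_f^*(t)),\qquad \overline j_f(t)=2H_f(a_f(t)),\qquad \sigma_f(t)=\frac{a_f(t)}{2H_f(a_f(t))}\in[r,R].
\]
By concavity the effective smoothness $\sigma_f(t)$ is nondecreasing in $t$. So is $H_f(a_f(t))=t/(2\sigma_f(t)+1)$.

\begin{lemma}\label{cut}
Let $f\in\Sigma$ and $n\ge8$.\newline
a) If $J\ge J_0$ and $\underline j_f(t)\le J\le\overline j_f(t)+J_0+3$, then $\Pr_f\{f\in C_n(J)\}\ge1-\alpha/2$ and $E_f|C_n(J)|^2\le C\rho_n(f)^2$.\newline
b) If $s\le\sigma_f(t)\le2s$, then $\underline j_f(t)\le t/(2s+1/2)\le\overline j_f(t)$. Consequently the model $\{f\in\Sigma:s\le\sigma_f(t)\le2s\}$ is admissible at $n$, with $L_0$ independent of $s$.
\end{lemma}

\begin{proof}
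Write $a=a_f(t)$, $a^*=a_f^*(t)$, and drop $f$ and $t$ from the other symbols.

a) If $s$ attains the minimum in $H_f(a^*)$, then $e_l(f)\le B_0^22^{b_s-2sl}=B_0^22^{-a^*-2s(l-\underline j)}$. Summing over $l\ge J$ gives
\[
\|f-\Pi_Jf\|_2^2\le2B_0^22^{-a^*}=2B_0^22^{\underline j/2}/n\le2B_0^22^{J/2}/n.
\]
For every $s$ we have $t\le a+(a+b_s)/(2s)$, that is, $(b_s-2st)/(2s+1)\ge-a$. Hence $\rho_n(f)^2\ge2^{-a}=2^{\overline j/2}/n$. Now apply Lemma \ref{ball}.

b) First, $\overline j=2t/(2\sigma+1)\ge t/(2s+1/2)$. Next, $a^*\ge a$ and concavity give $\underline j\le a^*/(2\sigma)\le a^*/(2s)$, so $t=a^*+\underline j/2\ge(2s+1/2)\underline j$. For the last claim take $J=\max(J_0,\lceil t/(2s+1/2)\rceil)$ and use Markov's inequality.
\end{proof}

\subsection{A General Lower Bound for Arbitrary Models}

An arbitrary model need not contain a whole hypercube of alternatives, so we use a conditional form of Ingster's argument. Let $h\ge1/2$ be a density. For a random bounded density $F$ with independent copy $\tilde F$, put
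\[
\xi=\int\frac{(F-h)(\tilde F-h)}h,\qquad Z(F)=E|e^{n\xi}-1|.
\]
The next lemma holds for either of our two norms.

\begin{lemma}\label{pair}
Let $F,F'$ be random bounded densities on a finite probability space, such that every value of $F$ is at distance more than $\tau$ from every value of $F'$. Given $C_n$, let $\delta$ be the probability that $(F,F')$ satisfies
\[
\Pr_F\{F\in C_n\}\ge1-\alpha,\qquad \Pr_{F'}\{F'\in C_n\}\ge1-\alpha,\qquad \Pr_{F'}\{|C_n|>\tau\}\le\alpha'.
\]
Then $\delta\le\sqrt{\max(Z(F),Z(F'))}/(1-2\alpha-\alpha')$.
\end{lemma}

\begin{proof}
Assume $\delta>0$. Let $Q,Q'$ be the mixtures of the laws of the sample under $F$ and $F'$, conditional on the event in question. The probability that $C_n$ contains some value of $F$ is at least $1-\alpha$ under $Q$ and at most $\alpha+\alpha'$ under $Q'$. So the total variation distance between $Q$ and $Q'$ is at least $1-2\alpha-\alpha'$.

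The second moment of $dQ/d\Pr_h$ under $\Pr_h$ is the mean of $(1+\xi)^n$, conditional on an event of probability $\delta^2$. As $0\le1+\xi\le e^\xi$, it is at most $1+Z(F)/\delta^2$. Thus $Q$ is within total variation distance $\sqrt{Z(F)}/(2\delta)$ of $\Pr_h$, and similarly for $Q'$.
\end{proof}

We need two bounds on $Z$. First let $F-h=\sum_l\beta_l\sum_\nu\omega_{l\nu}\psi_{l\nu}$ be a finite sum with independent uniform signs $\omega_{l\nu}$. The number $V=n\|F-h\|_2\max_l|\beta_l|$ is then not random. Given $\tilde F$, the variable $n\xi$ is a Rademacher sum of variance at most $4V^2$, by Bessel's inequality. Hence $Ee^{2n\xi}\le e^{8V^2}$ and $Ee^{n\xi}\ge1$, so that
\begin{equation}\label{Zsign}
Z(F)\le(e^{8V^2}-1)^{1/2}\le CV\qquad\text{if }V\le1.
\end{equation}
Second, let $F-h$ be a sum of at most $M$ wavelets with fixed coefficients, at distinct levels not below $j_0$ and at independent uniform locations $\nu$. Then $\xi=0$ unless a support in $F-h$ meets one in $\tilde F-h$, and always $|\xi|\le2\|F-h\|_2^2$. So
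\begin{equation}\label{Zloc}
Z(F)\le CM^22^{-j_0}\exp\big(2n\|F-h\|_2^2\big).
\end{equation}

Finally, let $(F_x)_{x\in\mathcal X}$ be finitely many random elements of $\Sigma$, and let $\pi$ be the law of $F_x$ for an independent uniform $x$. Suppose that, for all $x\ne x'$, the model $\mathcal P$ contains both $F_x$ and $F_{x'}$ with probability at most $\delta$. The number of $x$ with $F_x\in\mathcal P$ is at most one plus the number of pairs of such $x$. Taking expectations,
\begin{equation}\label{mass}
\pi(\mathcal P)\le\frac{1+|\mathcal X|^2\delta}{|\mathcal X|}.
\end{equation}

\subsection{An Extremal Problem for Concave Functions}

This subsection is deterministic, and supplies the constant in Theorem \ref{main}. Let $\mathcal K$ be the class of concave $K:[0,\infty)\to[0,\infty)$ for which $K(a)-a$ is nondecreasing. It is closed under pointwise infima. Its members satisfy $K(a)\ge a$, and $K(a)/a$ is nonincreasing.

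Take a finite sequence of positive \emph{positions} $a_1,a_2,\dots$, in any order. Put $K_0(a)=a$, and let $K_i$ be the least element of $\mathcal K$ with
\begin{equation}\label{step}
K_i\ge K_{i-1}\ \text{ on }[0,a_i],\qquad K_i(a_i)\ge2K_{i-1}(a_i).
\end{equation}
The function may drop to the right of $a_i$. Since $2K_{i-1}$ satisfies (\ref{step}), the second inequality is an equality. The \emph{height} of step $i$ is
\[
v_i=K_i(a_i)/a_i=2K_{i-1}(a_i)/a_i\ge2.
\]
Let $\Lambda(v,X)$ be the supremum of the lengths of sequences with positions in $[1,e^X]$ and all heights less than $v$. Thus $\Lambda(v,X)=0$ for $v\le2$. We use three facts.
\begin{itemize}
\item[(F1)] Multiplying all positions by a constant leaves the heights unchanged.
\item[(F2)] Take a run of consecutive steps and delete those with position greater than some $A\le\infty$. The remaining positions, treated as a new sequence, have heights no greater than before.
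\item[(F3)] If $v_i\ge\theta$ and all later heights are less than $2\theta$, then all later positions exceed $a_i$, and $K_j(a_i)\ge v_ia_i$ for $j\ge i$.
\end{itemize}
For (F2), minimality shows inductively that the new functions lie below the old ones on $[0,A]$, where the deleted steps cause no decrease. For (F3), the first later step at a position not exceeding $a_i$ would have height at least $2\theta$.

Let $\gamma(z)=1/\log\lambda(z)$ for $z>2$, and $\gamma(z)=0$ for $z\le2$. This function is continuous and nondecreasing.

\begin{proposition}\label{ext}
For integers $m\ge1$ and $1\le v\le2^{m+1}$,
\[
\limsup_{X\to\infty}\frac{\Lambda(v,X)}{X^m}\le\frac{\gamma(v^{1/m})^m}{m!}.
\]
\end{proposition}

The idea is to separate high steps from low ones. A long run of low steps forces the function to keep a large slope, and this pushes the next high step far to the right. A potential measures the trade-off.

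\begin{proof}
We use induction on $m$. If $v\le2^m$ then $\Lambda(v,X)$ is zero or $O(X^{m-1})$, so assume $v>2^m$. Fix $0<\varepsilon<1/2$, and put $\theta=v/2$ and $\theta'=(1-\varepsilon)\theta$. Consider a sequence with positions in $[1,e^X]$ and heights less than $v$. Call a step \emph{major} if its height is at least $\theta$, and \emph{minor} otherwise.

By (F3), if $p<q$ are major then $v_qa_q=2K_{q-1}(a_q)\ge2v_pa_p$. These products lie in $[\theta,2\theta e^X]$, so there are at most $2+X/\log2$ major steps. For major $p$ define the nondecreasing potential
\[
\Psi_p=\max\{(v_i-\theta')a_i:i\le p,\ i\text{ major}\}\in[\varepsilon\theta,2\theta e^X].
\]

1) \emph{Growth of the potential.} Let $p<q$ be consecutive major steps. Write $\Psi=\Psi_p$, $K=K_{q-1}$ and
\[
A=\frac{4\Psi}{\varepsilon^2\theta},\qquad w=\min\Big(\frac{K(A)}A,\theta\Big),\qquad w'=(1-\varepsilon)w.
\]
We claim that
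\begin{equation}\label{grow}
\Psi_q\ge\lambda(v/w')\,\Psi_p\qquad\text{if }w\ge\theta/2.
\end{equation}
In this case $\theta'/2\le w'\le\theta'$, and $\lambda(v/w')=(2\theta-w')/(\theta-w')\le1+1/\varepsilon$.

Let $b$ be the position of a step attaining the maximum in $\Psi_p$, and put $\beta=\Psi+\theta'b$. By (F3), and because that step is major,
\[
a_q>b,\qquad K(b)\ge\beta,\qquad \beta\le2\theta b,\qquad \frac\Psi{(1+\varepsilon)\theta}\le b\le\frac\Psi{\varepsilon\theta}.
\]
If $a_q\ge A$ then $\Psi_q\ge\varepsilon\theta A=4\Psi/\varepsilon$, and (\ref{grow}) holds. Suppose $a_q<A$. As $\beta/A\le\varepsilon\theta/2\le\varepsilon w$, the chord from $(b,\beta)$ to $(A,wA)$ has slope at least $w'$. By concavity,
\[
K(a_q)\ge\Psi+(\theta'-w')b+w'a_q\ge d+w'a_q,\qquad d=\frac{(2\theta-w')\Psi}{(1+\varepsilon)\theta}.
\]
Since $K(a_q)<\theta a_q$, this gives $a_q>d/(\theta-w')$. Therefore
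\[
\Psi_q\ge2K(a_q)-\theta'a_q\ge2d+(2w'-\theta')a_q\ge\frac{(2\theta-\theta')d}{\theta-w'}=\frac{2\theta-w'}{\theta-w'}\,\Psi,
\]
which is (\ref{grow}).

2) \emph{The case $m=1$.} Here $1<\theta\le2$, so every step is major and $w\ge1\ge\theta/2$. By (\ref{grow}) each step after the first multiplies the potential by at least $\lambda(v/(1-\varepsilon))$. Thus $\Lambda(v,X)\le\gamma(v/(1-\varepsilon))X+C_\varepsilon$, and we let $\varepsilon\to0$.

3) \emph{Counting minor steps.} Let $m\ge2$. By induction,
\[
\Lambda(\theta,X)=O(X^{m-1}),\qquad \Lambda(\theta/2,X)=O(X^{m-2}).
\]
By (F2), only $O(X^{m-1})$ steps precede the first major step or follow the last.

Consider the minor steps between $p$ and $q$, in the notation of 1). Call them \emph{near} if their position is at most $A$, and \emph{far} otherwise. All their positions exceed $b\ge\Psi/(2\theta)$. By (F1) and (F2), at most $\Lambda(\theta,\log(8/\varepsilon^2))<\infty$ of them are near. The far steps therefore form a bounded number of runs.

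During such a run $K_i(A)$ does not decrease, and $v_i\le K_i(A)/A$. So all heights in the run are at most the value of $K_i(A)/A$ at its end. If a near minor step follows, that value is less than $\theta/2$, and the run has $O(X^{m-2})$ steps. The same is true of a run ending at $q-1$ if $w<\theta/2$. As there are $O(X)$ major steps, all the steps considered so far number $O(X^{m-1})$, with a constant depending on $\varepsilon$.

There remain the runs that end at $q-1$ and have $w\ge\theta/2$. Such a run has positions in $[A,e^X]$, and its heights are at most $w$ and less than $\theta$. Put $\kappa(w)=\gamma(w^{1/(m-1)})^{m-1}$. Apply the induction hypothesis on a finite grid in $[\theta/2,\theta]$ that contains both endpoints, and between whose neighbouring points $\kappa$ varies by at most $\varepsilon/2$. It follows that, uniformly in $w$, the run has at most
\[
\frac{\kappa(w)+\varepsilon}{(m-1)!}\,(X-\log A)_+^{m-1}+C_\varepsilon
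\]
steps. Attach to it the interval that starts at $\log A\ge0$ and has length $1/\gamma(v/w')$. By (\ref{grow}) these intervals have disjoint interiors, and their lengths are at most $\eta=\log(1+1/\varepsilon)$. Comparing the sum over the runs with $\int_0^\infty(X+\eta-y)_+^{m-1}dy$, we obtain
\[
\limsup_{X\to\infty}\frac{\Lambda(v,X)}{X^m}\le\frac1{m!}\sup_{\theta/2\le w\le\theta}(\kappa(w)+\varepsilon)\,\gamma\Big(\frac v{(1-\varepsilon)w}\Big).
\]

4) \emph{Optimisation.} Letting $\varepsilon\to0$, it remains to show that
\[
\gamma(w^{1/(m-1)})^{m-1}\gamma(v/w)\le\gamma(v^{1/m})^m.
\]
This is trivial unless both arguments on the left exceed $2$. For $y>\log2$,
\[
\log\lambda(e^y)=\log2+\sum_{j\ge1}\frac{2^j-1}j\,e^{-jy}
\]
is a sum of log-convex functions, hence log-convex. So $y\mapsto\log\gamma(e^y)$ is concave there, and Jensen's inequality completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{one} and Proposition \ref{count}}

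\begin{proof}[Proof of Theorem \ref{one}]
A) Apply Lemma \ref{cut}b with $s=2^{i-1}r$, $i=1,\dots,k$.

B) Assume $k\ge2$, and put $s_i=ru^{i-1}$ for $1\le i\le k$, with $u$ as in Theorem \ref{main}. Since $s_{i+1}>2s_i$, we can fix a small $\varepsilon>0$ such that
\begin{equation}\label{gap}
\frac{s_i}{2s_i+1/2-\varepsilon}<\frac{s_{i+1}}{2s_{i+1}+1}\qquad(i<k).
\end{equation}
For later use, let $h$ be any density with a finite wavelet series and $\inf h>1/2$. With independent uniform signs $\omega_{i\nu}$, define
\[
j_i=\Big\lceil\frac t{2s_i+1/2-\varepsilon}\Big\rceil,\qquad F_i=h+2^{-j_i(s_i+1/2)}\sum_\nu\omega_{i\nu}\psi_{j_i\nu},\qquad \tau_i=n^{-s_i/(2s_i+1)}\log n.
\]
For large $n$ the $F_i$ are densities and the $j_i$ are distinct. If $i<i'$, any values of $F_i$ and $F_{i'}$ are then at distance at least $2^{-j_is_i}$, which exceeds $\tau_{i'}$ by (\ref{gap}). In (\ref{Zsign}) we have $V\le2^{-\varepsilon j_i}\to0$.

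Say that $C_n$ \emph{serves} a value $F$ of $F_i$ if $\Pr_F\{F\in C_n\}\ge1-\alpha$ and $\Pr_F\{|C_n|>\tau_i\}\le\alpha'$. By Lemma \ref{pair}, the probability that a given $C_n$ serves two of $F_1,\dots,F_k$ is $o(1)$, uniformly in $C_n$. By the pigeonhole principle:
\begin{itemize}
\item[($*$)] For large $n$ and any $k-1$ confidence sets, some value of some $F_i$ is served by none of them.
\end{itemize}
Now take $h=1$. Then $\|F_i\|_{s_i}=1$, so $F_i\in\Sigma$, and $L\rho_n(F_i)\le\tau_i$ for large $n$. The two claims follow from ($*$) and (\ref{mass}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{count}]
Let $t_m=(6/5)^m$, $m\ge0$. Since $t/(2\sigma_f(t)+1)$ is nondecreasing and $\sigma_f>1/2$, we have $\sigma_f(t_{m+1})\le\frac75\sigma_f(t_m)<\sqrt2\,\sigma_f(t_m)$. Give $f$ the labels
\[
m_i=\inf\{m:\sigma_f(t_m)>2^ir\}\in\{0,1,\dots,\infty\},\qquad 1\le i<k,
\]
and let a model consist of all $f$ with given labels. Suppose $t_m\le t\le t_{m+1}$. If $m_i=m+1$ for some $i$, then $2^{i-1/2}r\le\sigma_f(t)\le2^{i+1/2}r$ throughout the model. Otherwise $2^ir\le\sigma_f(t)\le2^{i+1}r$, where $i$ is the number of labels not exceeding $m$. In either case Lemma \ref{cut}b applies. For $n\le N$, all label values beyond $C\log\log N$ may be identified with $\infty$.
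\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Put $v=R/r$ and $K_f=2RH_f$, so that $K_f\in\mathcal K$ and $K_f(a)\le va$. For $f,g\in\Sigma$, write $f\to g$ \emph{at position $a$} if
\begin{equation}\label{arrow}
K_g\ge K_f-1/a\ \text{ on }[0,a],\qquad K_g(a)\ge2K_f(a)+2.
\end{equation}

1) \emph{If $n$ exceeds a constant, and $\mathcal P$ contains no pair $f\to g$ at a position in $[t/2,t]$, then $\mathcal P$ is admissible at $n$.}

From the second half of the sample, estimate $e_l(f)$ for $J_0\le l\le t$ by the positive part $\hat e_l$ of the statistic in (\ref{ustat}), centred at zero. Call $g\in\mathcal P$ \emph{plausible} if
\[
\big|\sqrt{\hat e_l}-\sqrt{e_l(g)}\big|<t\,2^{l/4}n^{-1/2}\qquad\text{for all }J_0\le l\le t.
\]
Let $f\in\mathcal P$ be the true density. By Chebyshev's inequality, with probability at least $1-C/t$,
\[
|\hat e_l-e_l(f)|\le\tfrac t3\big(\sqrt{e_l(f)/n}+2^{l/2}/n\big)\qquad\text{for all these }l.
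\]
On this event $f$ is plausible. To see this, use $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ if $y=e_l(f)\ge2^{l/2}/n$, and $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$ otherwise.

Let $\hat J$ be the least integer that is at least $J_0$ and at least $\underline j_g(t)$ for every plausible $g$. It is measurable, since each event $\{\hat J>j\}$ is an open condition on $(\hat e_l)$. We claim that, when $f$ is plausible, every plausible $g$ satisfies
\begin{equation}\label{claim}
\underline j_g(t)\le\overline j_f(t)+2.
\end{equation}
Given this, $\hat J$ satisfies the condition of Lemma \ref{cut}a with probability at least $1-\min(\alpha,\alpha')/2$. It is independent of the balls $C_n(J)$, so $C_n(\hat J)$ satisfies (\ref{adm}).

Suppose (\ref{claim}) fails, and let $a=a_f(t)\in[t/2,t]$. Then $a_g^*(t)=t-\underline j_g(t)/2<a$, so
\[
H_g(a)\ge\underline j_g(t)>2H_f(a)+2.
\]
This gives the second condition in (\ref{arrow}). For the first, consider a level $l$ with $z_l(f)\le a$. It has $l\le H_f(a)=t-a$ and $e_l(f)\ge2^{-a}$. Since $f$ and $g$ are both plausible,
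\[
\big|\sqrt{e_l(g)}-\sqrt{e_l(f)}\big|\le2t\,2^{l/4-t/2}\le2t\,2^{-H_f(a)/4}\sqrt{e_l(f)}.
\]
As $H_f(a)\ge t/(2R+1)$, for large $n$ we get $z_l(g)\le z_l(f)+1/(2Rt)$. The slopes of $H_g$ lie in $[0,1]$, so $G=H_g+1/(2Rt)$ satisfies $G(z_l(f))\ge l$ for all these $l$.

Let $H$ equal $\min(G,H_f)$ on $[0,a]$ and $H_f$ on $[a,\infty)$. It agrees with $H_f$ near $a$, because $G(a)>H_f(a)$, and is therefore concave. It meets all the conditions in (E), so $H\ge H_f$. Hence $K_g\ge K_f-1/t$ on $[0,a]$, and $f\to g$ at position $a$. This contradiction proves (\ref{claim}).

2) \emph{The upper bound.} Proposition \ref{ext} shows that $\Lambda(v,X)$ grows polynomially, so we can fix $a_*\ge1$ with
\[
\sum_{j\ge0}\frac{\Lambda(v,(j+1)\log2)}{2^ja_*}\le\frac12.
\]
Consider a walk $f_0\to f_1\to\dots\to f_p$ at positions $a_1,\dots,a_p\in[a_*,\log_2N]$. Let $K_i$ and $v_i$ be the functions and heights that (\ref{step}) assigns to these positions, and let $\delta_i=\sum_{j\le i}1/a_j$. We show by induction that
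\[
v_1,\dots,v_i<v,\qquad \delta_i\le1/2,\qquad K_i\le K_{f_i}+\delta_i.
\]
This is clear for $i=0$. If it holds for $i-1$, then
\[
v_ia_i=2K_{i-1}(a_i)\le2K_{f_{i-1}}(a_i)+1<K_{f_i}(a_i)\le va_i,
\]
so $v_i<v$. By (F1) and (F2), at most $\Lambda(v,(j+1)\log2)$ of $a_1,\dots,a_i$ are at most $2^{j+1}a_*$, and hence $\delta_i\le1/2$. By (\ref{arrow}) and the last display, $K_{f_i}+\delta_i\in\mathcal K$ satisfies both requirements of (\ref{step}). It therefore lies above $K_i$, which completes the induction.

Thus no such walk has more than $\Lambda(v,\log\log_2N)$ steps. Colour each $f\in\Sigma$ by the length of the longest such walk ending at $f$. If $f\to g$ at a position in $[a_*,\log_2N]$, then $g$ has a greater colour than $f$. By 1), each colour class is admissible at every $n\le N$ that exceeds a constant, and hence up to $N$. So
\[
\chi(N)\le1+\Lambda(v,\log\log_2N).
\]
Since $v\le2^k$, Proposition \ref{ext} with $m=k-1$ gives the upper bound in A.

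3) \emph{The lower bound.} Let $s_i=ru^{i-1}$ as before. Fix $\mu>\lambda(u)$ and an integer $\ell$ with $\mu^\ell\ge R/r$. Put $j_m=\lceil\mu^m\log\log N\rceil$, and let $M$ be the largest index with $(2R+1)j_M\le\log_2N$. Let $\mathcal X$ be the set of nondecreasing words $x\in\{1,\dots,k\}^M$ in which every letter occurs at least $\ell$ times. Then
\[
M\sim\frac{\log\log N}{\log\mu},\qquad |\mathcal X|=\binom{M-k\ell+k-1}{k-1}\sim\frac{M^{k-1}}{(k-1)!}.
\]
Using one family of independent uniform signs for all words, define
\[
F_x=1+\sum_{m=1}^M2^{-j_m(s_{x_m}+1/2)}\sum_\nu\omega_{m\nu}\psi_{j_m\nu}.
\]
For large $N$ these functions and their partial sums are densities, at least $1/2$, in $\Sigma(r,1)$.

Let $x,x'$ first differ at place $m$, with $x_m<x_m'$. Then $x_m=i$ and $x_m'=i+1$ for some $i$, and the $\ell$ preceding letters equal $i$. Write $j=j_m$, $s=s_i$ and $s'=s_{i+1}$. Condition on the signs at places before $m$, and let $h$ be the common partial sum over those places.

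We bound $\|F_{x'}\|_{s'}$. The places from $m$ onwards contribute at most $1$. The $\ell$ preceding places contribute at most $C2^{j(s'-s)/\mu}$. Earlier places contribute at most $C2^{jR\mu^{-\ell-1}}$, and $R\mu^{-\ell}\le r\le s'-s$. So
\[
\|F_{x'}\|_{s'}\le C2^{j(s'-s)/\mu}.
\]
Since $\mu>\lambda(u)=2(s'-s)/(s'-2s)$, we can fix $\varepsilon\in(0,1/2)$, the same for all $i$, such that
\[
\frac{s'-s}\mu+\varepsilon s'<\frac{s'}2-s.
\]
Take $n=\lfloor2^{j(2s+1/2-\varepsilon)}\rfloor\le N$. The last two displays give
\[
\rho_n(F_{x'})^{2s'+1}\le C2^{j\{(s'-s)/\mu-s'(2s+1/2-\varepsilon)\}}\le C2^{-j(s+c)(2s'+1)}
\]
for some $c>0$. On the other hand, comparing components at level $j$, any values of $F_x$ and $F_{x'}$ are at distance at least $2^{-js}-2^{-js'}$. For large $N$ this exceeds $\tau=L\rho_n(F_{x'})$, which does not depend on the signs.

For both $F_x$ and $F_{x'}$ we have $V\le Cn2^{-j(2s+1/2)}\le C2^{-\varepsilon j}$ in (\ref{Zsign}). By Lemma \ref{pair}, a model admissible up to $N$ contains both with probability at most $\delta=C2^{-\varepsilon j_1/2}$, conditionally and hence unconditionally. As $\delta$ is at most a negative power of $\log N$, we have $|\mathcal X|^2\delta\to0$.

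By (\ref{mass}) there is a finitely supported prior that gives every such model probability at most $(1+o(1))/|\mathcal X|$. In particular $\chi(N)\ge(1-o(1))|\mathcal X|$. Letting $\mu$ decrease to $\lambda(u)$ slowly enough with $N$ completes the proof of A and proves B.
\end{proof}

\subsection{Proof of Theorem \ref{point}}

\begin{proof}
Since $\sigma_f$ is nondecreasing, it eventually stays in one of the $k$ intervals $[2^{i-1}r,2^ir]$. This divides $\Sigma$ into $k$ models, which are pointwise admissible by Lemma \ref{cut}.

Conversely, let $k\ge2$ and take any $k-1$ sequences of confidence sets. We find $f\in\Sigma$ at which none of them satisfies both i) and ii). Choose $\eta>0$ with $2\alpha+3\eta<1$, and write $C_n^+$ for the closed $1/n$-neighbourhood of $C_n$.

Put $h_0=1$ and $n_0=1$. At stage $m$ apply ($*$) to the $k-1$ sets $C_{n_m}^+$, with $h=h_{m-1}$ and with $\alpha+\eta,\eta$ in place of $\alpha,\alpha'$. This gives an index $i_m$ and a value $h_m$ of $F_{i_m}$ served by none of them. We take $n_m>n_{m-1}$ so large that the new level exceeds all earlier ones and
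\[
\|h_m-h_{m-1}\|_\infty\le2^{-m-1}n_{m-1}^{-2}.
\]
Then $\inf h_m>1/2$, and $h_m$ converges to some $f\in\Sigma(r,1)$ with $\|f-h_m\|_\infty\le n_m^{-2}$. The laws of $n_m$ observations under $f$ and $h_m$ are within total variation distance $1/n_m$. Also, $f\in C_{n_m}$ implies $h_m\in C_{n_m}^+$.

Let $i=\liminf_mi_m$. Only finitely many stages use a smaller index, so $f\in W^{s_i}$. If one of the sequences satisfied i) and ii) at $f$, then $C_{n_m}^+$ would serve $h_m$ for all large $m$ with $i_m=i$, because of the factor $\log n$ in $\tau_i$. There are infinitely many such $m$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{band}}

\begin{proof}
1) \emph{Upper bounds.} Suppose $e^{-2}\tau\le\rho_n(f)\le\tau$ for all $f$ in a model, and let $J\ge J_0$ be least with $2^J\ge\tilde n\tau^2$. If $s$ attains the infimum in $\rho_n(f)$, then
\[
\|f-\Pi_Jf\|_\infty\le C\|f\|_{s,\infty}2^{-Js}=C\rho_n(f)\big(\tilde n\rho_n(f)^22^{-J}\big)^s\le C\tau.
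\]
Apply Bernstein's inequality to the $2^J$ scaling coefficients of $V_J$. It shows that the empirical projection onto $V_J$ is within supremum distance $C(\sqrt{2^J/\tilde n}+2^J/\tilde n)\le C\tau$ of $\Pi_Jf$, with probability at least $1-\alpha$. So the model is admissible at $n$. As $\tilde n^{-1/2}\le\rho_n\le B_0$ on $\Sigma$, we get $\chi_n^\infty\le C\log n$.

Next, $\log\rho_n(f)=\varphi_f(\log\tilde n)$, where
\[
\varphi_f(y)=\inf_{s\in[r,R]}\frac{\log\|f\|_{s,\infty}-sy}{2s+1},\qquad 0\le y\le T:=1+\log N.
\]
For large $N$ the functions $y\mapsto\varphi_f(Ty)/T$ on $[0,1]$ are concave, bounded by $1$ and $1$-Lipschitz. By Bronshtein's theorem (\cite{Br76}; see \cite[Corollary 2.7.10]{VW96}), the class of all such functions is covered by $\exp(C\varepsilon^{-1/2})$ supremum-norm balls of radius $\varepsilon$. Taking $\varepsilon=1/T$ divides $\Sigma$ into $\exp(C\sqrt T)$ models. On each of them, for every $n\le N$, $\rho_n$ varies by a factor of at most $e^2$.

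2) \emph{Lower bound at one sample size.} Consider the multiples $j$ of an integer $D$ with $\tilde n^{1/(2R+1)}\le2^j\le\tilde n^{1/(2r+1)}$. Put $F_j=1+c_0\tilde n^{-1/2}\psi_{j\omega_j}$, with $c_0\le1$ and independent uniform locations $\omega_j$. If $2^j=\tilde n^{1/(2s+1)}$ then $\|F_j\|_{s,\infty}=1$. So for large $n$ we have $F_j\in\Sigma$ and
\[
\rho_n(F_j)\le(2^j/\tilde n)^{1/2},\qquad \|F_j-1\|_\infty\asymp c_0(2^j/\tilde n)^{1/2}.
\]
For small $c_0$, (\ref{Zloc}) bounds $Z(F_j)$ by a negative power of $n$. For large $D$ and $j>j'$, any values of $F_j$ and $F_{j'}$ are more than $L\rho_n(F_{j'})$ apart. Lemma \ref{pair} and (\ref{mass}) give $\chi_n^\infty\ge c\log n$.

3) \emph{Lower bound up to $N$.} For integers $D,M$ put $\ell=DM$ and $j_m=(M+m)\ell$, $0\le m\le M$. Let $\mathcal X$ be the set of nondecreasing words $x\in\{0,\dots,M\}^M$, so that $2^M\le|\mathcal X|\le4^M$. For $x\in\mathcal X$ define
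\[
s_m=r+\frac{(R-r)x_m}M,\qquad \epsilon_m=2^{-rj_0-\ell(s_1+\dots+s_m)},\qquad F_x=1+\sum_{m=1}^M\epsilon_m2^{-j_m/2}\psi_{j_m\omega_m},
\]
again with independent uniform locations. For large $M$ these functions and their partial sums lie in $\Sigma$ and are at least $1/2$. Since $s_1\le\dots\le s_M$, we have $\|F_x\|_{s_m,\infty}=2^{j_ms_m}\epsilon_m$.

Let $x,x'$ first differ at place $m$, with $x_m<x_m'$, and mark the quantities belonging to $x'$ with a prime. Then $\epsilon_m'\le2^{-D(R-r)}\epsilon_m$. Condition on the earlier locations, and let $h$ be the common partial sum. For a constant $c_0\le1$ and large $M$, choose $n$ with
\[
c_0\le\tilde n\epsilon_m^22^{-j_m}\le2c_0.
\]
Then $\log n\le C_Rj_0$, where $C_R$ depends only on $R$. Both $n\|F_x-h\|_2^2$ and $n\|F_{x'}-h\|_2^2$ are at most $4c_0\log n$. For $c_0$ small, depending only on $R$, (\ref{Zloc}) therefore bounds $Z(F_x)$ and $Z(F_{x'})$ by $CM^22^{-j_0/2}$. Moreover, using the smoothness $s_m'$ in $\rho_n$,
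\[
\rho_n(F_{x'})\le c_0^{-1/2}\epsilon_m(\epsilon_m'/\epsilon_m)^{1/(2R+1)},\qquad \|F_{x'}-h\|_\infty\le C\epsilon_m',\qquad \|F_x-h\|_\infty\ge c\epsilon_m.
\]
So Lemma \ref{pair} applies with $\tau=L\rho_n(F_{x'})$ once $D$ is a large constant. All the sample sizes used are at most $N$ if $M=\lfloor c\sqrt{\log N}\rfloor$ with $c$ small. In (\ref{mass}) we then have $|\mathcal X|^2\delta\le C16^MM2^{-DM^2/4}\to0$. Hence $\chi^\infty(N)\ge2^{M-1}$ for large $N$.
\end{proof}

\end{document}
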